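\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[capitalise]{cleveref}

\renewcommand{\phi}{\varphi}
\renewcommand{\S}{\mathsf{S}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\risk}{\mathsf{r}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Str}{\mathsf{Str}}
\newcommand{\Best}{\mathsf{Best}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\Const}{\mathsf{Const}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\sat}{\vDash}

\begin{document}
\title{A Dichotomy for Logics of Graded Expertise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We add degrees to Singleton's logic of expertise. Sources share a prior on a
countable set of states, and specified groups pool their information. Expertise
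is graded by Bayes risk, for an arbitrary continuous concave uncertainty
function $H$. The language has soundness operators and linear inequalities with
real coefficients. We prove that the logic has the finite model property
exactly when $H$ is piecewise linear or the groups form a rooted forest. For
piecewise linear $H$ we give a sound and complete axiomatisation. When both
conditions fail, validity is $\Pi^1_1$-hard, using at most five irrational
constants, all arithmetical in $H$. For semialgebraic $H$ and algebraic
coefficients, the logic is accordingly either decidable or $\Pi^1_1$-complete.
For strictly concave $H$ hardness needs no numbers: the two-source logic with a
qualitative \emph{deference} operator is already $\Pi^1_1$-complete.
\end{abstract}

\section{Introduction}

Few sources are either infallible or useless on a topic. In Singleton's logic of
expertise~\cite{singleton}, however, a source counts as an expert on $\phi$ only
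if it can settle $\phi$ in every state. That paper axiomatises this notion
through a correspondence with S5. It closes by proposing graded or
probabilistic levels of expertise, and an operator for trust. The binary theory
has since been extended to groups of sources~\cite{singletonbooth}.

There is a standard way to grade a source: fix a penalty for its reports, and
take the least expected penalty it can achieve~\cite{degroot,gneiting}. One may
count wrong yes/no answers, or ask for a probability and apply the Brier or
logarithmic score. We show that, once two sources can pool their information,
this choice determines whether the logic can be axiomatised. A finite menu of
reports always gives a complete proof system. Every continuous uncertainty
function which does not arise from a finite menu allows the two sources to
count.

The best-known logics of knowledge and probability are
decidable~\cite{fhm,faginhalpern}, but they have no terms for the expected score
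of a posterior. Information hierarchies and multi-channel
persuasion~\cite{brooks,babichenko} concern the beliefs which partially ordered
agents can jointly hold, and our positive results borrow two constructions from
that work. The closest negative results are for the branching-time logic
PCTL~\cite{chodil}, for conditional independence implication with a binary
variable~\cite{li}, and for linear information inequalities~\cite{bag1,bag2}.
The last two use many random variables of unbounded range, and concern
independence or Shannon entropy specifically. Our lower bound uses two sources,
scores only their opinions on propositions, and needs neither smoothness nor
strict concavity.

\textbf{Contribution and paper outline.} \Cref{sec:graded} introduces the logic
and states our main result, \cref{thm:main}, which classifies all uncertainty
functions and all families of groups. \Cref{sec:hierarchies} relates pooling to
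information hierarchies and settles the case of forests.
\Cref{sec:axiomatisation} axiomatises the piecewise linear case.
\Cref{sec:negative} proves the lower bound in all remaining cases, and treats
the logic of deference.

\section{Graded Expertise and Pooling}
\label{sec:graded}

\begin{example}
\label{ex:programme}
A vaccination programme should go ahead if it is affordable ($p$) and safe
($q$). An economist can settle $p$, and a physician can settle $q$. Neither is
an expert on $p \wedge q$, although together they are. Suppose $p$ and $q$ are
independent, each with probability $1/2$. Asked for a yes/no verdict on
$p \wedge q$, the economist errs with probability $1/4$, as does someone with no
information. Asked for a probability, the economist has mean squared error
$1/8$, against $3/16$ for the uninformed. Only the second way of grading detects
the economist's partial expertise.
\end{example}

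\subsection{Syntax}

Fix a finite set $J$ of sources and a family $\cG$ of non-empty subsets of $J$,
called \emph{groups}. We call $\cG$ a (rooted) \emph{forest} if any two groups
contained in a common group are comparable under inclusion. A family of
singletons is a forest, and so is a chain. The smallest non-forest is
$\{\{0\},\{1\},\{0,1\}\}$.

Formulas over a countably infinite set of variables $p$ are given by
\[
  \phi ::= p \mid \neg\phi \mid \phi \wedge \phi \mid \S_G\phi \mid \A\phi
  \mid c_1\tau_1 + \dots + c_n\tau_n \geq c_0,
  \qquad \tau ::= \pr(\phi) \mid \risk_G(\phi),
\]
where $G \in \cG$ and the \emph{coefficients} $c_0, \dots, c_n$ are real. As
in~\cite{singleton}, $\S_G\phi$ says that $\phi$ is sound for $G$, and $\A$ is
the universal modality. Their duals are $\hat\S_G$ and $\hat\A$. Full expertise
$\E_G\phi$ abbreviates $\A(\S_G\phi \rightarrow \phi)$. The term $\pr(\phi)$ is
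the probability of $\phi$, and $\risk_G(\phi)$ is the \emph{risk} of $G$ on
$\phi$. Lower risk means greater expertise. Equations and rearranged
inequalities are the usual abbreviations, and subformulas include those inside
terms.

\subsection{Semantics}

An \emph{expertise set} on $X$ is a family of subsets which contains $X$ and is
closed under complements and arbitrary intersections. Equivalently, it consists
of the unions of \emph{cells} of a partition of $X$~\cite[Lemma~1]{singleton}.

\begin{definition}
A \emph{model} $M = (X, \mu, (P_j)_{j \in J}, v)$ consists of a finite or
countable set $X$, a probability distribution $\mu$ which is positive at every
state, an expertise set $P_j$ for each source, and a valuation $v$. The
\emph{pooled} expertise set $P_G$ is the least one containing $P_j$ for all
$j \in G$. Its cells are the \emph{$G$-cells}.
\end{definition}

For bounded $f : X \to \R$, let $\pi_G(f)$ be the function sending $x$ to the
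conditional mean of $f$ on the $G$-cell of $x$. We identify a formula $\phi$
with the indicator function of its truth set $\|\phi\|$, so $\pi_G(\phi)$ is the
group's posterior probability for $\phi$. In constructing models we always
discard states of probability zero.

An \emph{uncertainty function} is a continuous concave $H : [0,1] \to \R$. Think
of $H(t)$ as the least expected penalty when the proposition has probability
$t$. Counting wrong answers gives $\min(t, 1-t)$, the Brier score gives
$t(1-t)$, and the logarithmic score gives binary entropy. \emph{Piecewise
linear} will always mean with finitely many pieces.

\begin{definition}
Fix an uncertainty function $H$. In a model $M$, the term $\pr(\phi)$ has value
$\mu(\|\phi\|)$, and $\risk_G(\phi)$ has value
\[
  \sum_{x \in X} \mu(x)\, H\big(\pi_G(\phi)(x)\big).
\]
An inequality holds at all states or at none, according to these values. The
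formula $\S_G\phi$ holds at $x$ iff the $G$-cell of $x$ meets $\|\phi\|$, and
$\A\phi$ holds iff $\|\phi\| = X$. Variables and connectives are interpreted as
usual. We write $M \sat \phi$ if $\|\phi\| = X$.
\end{definition}

Thus $\|\S_G\phi\|$ is the least member of $P_G$ containing $\|\phi\|$, as
in~\cite{singleton}. If $H$ vanishes exactly at $0$ and $1$, then $\E_G\phi$ is
equivalent to $\risk_G(\phi) = 0$.

A real is \emph{arithmetical in $H$} if its rational cut is first-order
definable in arithmetic with a predicate for
$\{(t,s) \in \mathbb{Q}^2 \mid H(t) > s\}$. We use this notion to make clear
that the hardness below is not hidden in the constants.

\begin{theorem}
\label{thm:main}
Fix an uncertainty function $H$ and a family of groups $\cG$.
\begin{enumerate}
\item If $H$ is piecewise linear or $\cG$ is a forest, every satisfiable formula
  has a finite model, of size bounded by a computable function of its length.
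\item Otherwise, some satisfiable formula has no finite model. Moreover, there
  are five reals, arithmetical in $H$, such that validity is $\Pi^1_1$-hard for
  formulas whose coefficients are rational or among these five.
\end{enumerate}
\end{theorem}

A $\Pi^1_1$-hard set is not arithmetical. So in the second case these
validities have no finitary proof system with a recursive, or even
arithmetical, set of axioms and rules. Call $H$ \emph{semialgebraic} if it is
definable without parameters in the ordered field of reals.

\begin{corollary}
\label{cor:semialgebraic}
Let $H$ be semialgebraic, and restrict coefficients to real algebraic numbers.
Validity is decidable if $H$ is piecewise linear or $\cG$ is a forest, and
$\Pi^1_1$-complete otherwise.
\end{corollary}

\section{Connection with Information Hierarchies}
\label{sec:hierarchies}

We first show that, for finite models, the language sees nothing of pooling
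except that larger groups have more expertise. This places us in the setting of
information hierarchies~\cite{brooks}.

\begin{definition}
A \emph{hierarchy model} $(X, \mu, (Q_G)_{G \in \cG}, v)$ is like a model, but
has an expertise set $Q_G$ for each group, subject only to
$Q_G \subseteq Q_{G'}$ whenever $G \subseteq G'$. Formulas are interpreted with
$Q_G$ in place of $P_G$.
\end{definition}

The next proof uses secret sharing in the same way as Babichenko et
al.~\cite{babichenko}.

\begin{lemma}
\label{lemma:sharing}
A formula satisfiable in a hierarchy model with $n$ states is satisfiable in a
model with at most $n^{1 + \sum_{G \in \cG}|G|}$ states.
\end{lemma}

\begin{proof}
Number the cells of each $Q_G$ by elements of $\mathbb{Z}_n$, and let $c_G(x)$
be the number of the cell of $x$. Draw $x$ from $\mu$. Then, independently for
each $G \in \cG$, draw shares $(s_{G,j})_{j \in G}$ in $\mathbb{Z}_n$ uniformly
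subject to $\sum_j s_{G,j} = c_G(x)$. The outcomes are the states of the new
model. Variables are evaluated at $x$, and source $j$ observes the shares
$s_{G,j}$ with $j \in G$.

Consider a group $G$. For $G' \not\subseteq G$ it sees a proper subset of the
shares of $G'$, and these are uniform whatever $x$ is. For $G' \subseteq G$ it
sees all the shares, which reveal $c_{G'}(x)$ and nothing more about $x$. Since
$c_G(x)$ determines each such $c_{G'}(x)$, the conditional distribution of $x$
on a $G$-cell is $\mu$ conditioned on the corresponding cell of $Q_G$. By
induction, the projection to $x$ preserves the truth of all formulas, and all
terms keep their values. \qed
\end{proof}

For forests we combine Carath\'eodory's theorem with conditionally independent
gluing, in the spirit of~\cite{brooks}. (Forests in that paper are undirected,
and include the family $\{\{0\},\{1\},\{0,1\}\}$.)

\begin{proposition}
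\label{prop:forest}
If $\cG$ is a forest then, for any $H$, every satisfiable formula $\chi$ has a
finite model of computably bounded size.
\end{proposition}

\begin{proof}
Let $\chi$ hold somewhere in $M$, and let $\Sigma$ be its set of subformulas.
The \emph{type} of a state is the set of members of $\Sigma$ true there. Add
$\emptyset$ to $\cG$, with the single cell $X$, to obtain a tree rooted at
$\emptyset$. The \emph{record} of a $G$-cell $C$ consists of the distribution
$\lambda_C$ of types on $C$ and the conditional means on $C$ of
$H(\pi_{G'}(\psi))$, for $G' \supseteq G$ and $\psi \in \Sigma$. It is a vector
of dimension at most $d = 2^{|\Sigma|} + (|\cG|+1)|\Sigma|$.

For each $G$-cell $C$ we build a finite probability space, labelled by types,
with nested expertise sets $(Q_{G'})_{G' \supseteq G}$, such that:
\begin{enumerate}
\item[(i)] $Q_G$ has a single cell, whose record, computed from the labels, is
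  that of $C$;
\item[(ii)] on every cell of every $Q_{G'}$, the distribution of labels is
  $\lambda_{C'}$ for some $G'$-cell $C'$ of $M$.
\end{enumerate}
We work from the leaves to the root. Let $G_1, \dots, G_m$ be the children of
$G$, where $m \geq 0$. For each $k$, average the records of the $G_k$-cells
$C' \subseteq C$ with weights $\mu(C')/\mu(C)$. A countable convex combination
of a bounded family in $\R^d$ lies in its convex hull~\cite{rubin}. By
Carath\'eodory's theorem, the average is therefore a convex combination of at
most $d+1$ of these records. Let $X_k$ be the correspondingly weighted disjoint
union of the spaces already built for them. Its distribution of labels is
$\lambda_C$, and it has the required means for all $G' \supseteq G_k$.

Now draw a type from $\lambda_C$. Given the type, draw independently a point
with that label from each $X_k$. Each $G' \supsetneq G$ lies above exactly one
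$G_k$, and we pull $Q_{G'}$ back from that $X_k$. Groups above different
children are incomparable, so the expertise sets are nested. The projections to
the $X_k$ preserve probabilities and labels, which gives (i) and (ii).

At the root we obtain a hierarchy model of computably bounded size, with the
valuation read from the labels. By induction, each $\psi \in \Sigma$ holds
exactly where the label contains it: use (ii) for $\S_G$ and $\A$, and (i) for
inequalities. Some label contains $\chi$, and \cref{lemma:sharing} applies.
\qed
\end{proof}

\section{Axiomatisation}
\label{sec:axiomatisation}

In this section $\cG$ is arbitrary and $H$ is piecewise linear, say
\[
  H(t) = \min_{1 \leq a \leq k}\big(l_a t + m_a(1-t)\big).
\]
So there are $k$ possible reports, and report $a$ costs $l_a$ if the
proposition is true and $m_a$ if it is false. A \emph{strategy} for $G$ chooses
a report on each $G$-cell, and $\risk_G(\phi)$ is the least expected cost of a
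strategy.

Strategies can be described in the language. For
$\bar\psi = (\psi_1, \dots, \psi_k)$, put
\begin{align*}
  \Str_G(\bar\psi) &:= \textstyle\bigwedge_a \E_G\psi_a \wedge
     \A(\text{exactly one of } \psi_1, \dots, \psi_k), \\
  \loss(\phi, \bar\psi) &:= \textstyle\sum_a \big(l_a\,\pr(\phi \wedge \psi_a)
     + m_a\,\pr(\neg\phi \wedge \psi_a)\big), \\
  \Best_G(\phi, \bar\psi) &:= \Str_G(\bar\psi) \wedge
     \risk_G(\phi) = \loss(\phi, \bar\psi).
\end{align*}
The system $\mathsf{L}_H$ adds \cref{tab:axioms} to propositional logic. The
modal part follows~\cite{singleton}, and (Lin) and the probability axioms are
adapted from~\cite{fhm}. Only (Opt) and (Wit) concern risk. They say that no
strategy does better than the risk, and that some strategy attains it.

\begin{table}
\centering
\caption{The proof system $\mathsf{L}_H$.}
\label{tab:axioms}
\begin{tabular}{ll}
\hline
(S5) & the S5 axioms for $\A$ and for each $\hat\S_G$ \\
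(Inc) & $\A\phi \rightarrow \hat\S_G\phi$ \\
(Mon) & $\S_{G'}\phi \rightarrow \S_G\phi$, for $G \subseteq G'$ \\
(Glob) & $\iota \rightarrow \A\iota$, for each inequality $\iota$ \\
(Lin) & all instances of valid Boolean combinations of real linear
        inequalities \\
(Pr1) & $\pr(\top) = 1 \wedge \pr(\phi) \geq 0$ \\
(Pr2) & $\A\neg(\phi \wedge \psi) \rightarrow
         \pr(\phi \vee \psi) = \pr(\phi) + \pr(\psi)$ \\
(Pr3) & $\A(\phi \leftrightarrow \psi) \rightarrow \pr(\phi) = \pr(\psi)$ \\
(Pr4) & $\pr(\phi) = 0 \leftrightarrow \A\neg\phi$ \\
(Opt) & $\Str_G(\bar\psi) \rightarrow \risk_G(\phi) \leq \loss(\phi,\bar\psi)$ \\
(MP) & modus ponens \\
(Nec) & necessitation for $\A$ \\
(Wit) & from $\Best_G(\phi, \bar q) \rightarrow \chi$ infer $\chi$, \\
      & \quad where $q_1, \dots, q_k$ are distinct variables not in $\phi$ or
        $\chi$ \\
\hline
\end{tabular}
\end{table}

\begin{theorem}
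\label{thm:axiomatisation}
For piecewise linear $H$ and any $\cG$, the theorems of $\mathsf{L}_H$ are
exactly the valid formulas. Every satisfiable formula has a finite model of
computably bounded size.
\end{theorem}

\begin{proof}
Soundness is clear except for (Wit). If $\chi$ fails somewhere in a model,
reinterpret $\bar q$ as an optimal strategy for $G$ on $\phi$. Then the premise
fails at the same state.

Now let $\chi$ be consistent. By (Wit), conjoining $\Best_G(\phi, \bar q)$ with
fresh $\bar q$ preserves consistency. Do this for each term $\risk_G(\phi)$ of
$\chi$, and extend the result to a maximal consistent set $\Gamma$. Let
$\Sigma$ consist of the subformulas of $\chi$ and the new variables. For
$t \subseteq \Sigma$, let $\delta_t$ be the conjunction of the members of $t$
and the negations of the other members of $\Sigma$. Put
\[
  X = \{t \subseteq \Sigma \mid \hat\A\delta_t \in \Gamma\}, \qquad
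  \delta_B = \bigvee_{t \in B}\delta_t, \qquad
  [\psi] = \{t \in X \mid \psi \in t\},
\]
for $B \subseteq X$ and $\psi \in \Sigma$. By S5 for $\A$, we have
$\A\delta_X \in \Gamma$ and
$\A(\psi \leftrightarrow \delta_{[\psi]}) \in \Gamma$, and
$\A(\delta_B \rightarrow \delta_{B'}) \in \Gamma$ iff $B \subseteq B'$. By (Inc)
and (Pr3), formulas equivalent under $\A$ may be exchanged inside $\S_G$,
$\E_G$ and $\pr$.

Let $Q_G = \{B \subseteq X \mid \E_G\delta_B \in \Gamma\}$. The modal axioms
prove $\E_G\top$ and the closure of $\E_G$ under negation and conjunction, so
$Q_G$ is an expertise set. These sets are nested by (Mon). Let $v(p) = [p]$ for
$p \in \Sigma$.

The rest of the proof uses a fixed finite list of inequalities. By (Lin), we can
assign real values to their terms so that each inequality in the list is true
iff it belongs to $\Gamma$. Let $\mu(t)$ be the value assigned to
$\pr(\delta_t)$. By (Pr1)--(Pr4), $\mu$ is a positive probability distribution
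on $X$, and $\pr(\delta_B)$ is assigned $\mu(B)$. This defines a hierarchy
model.

We show $\|\psi\| = [\psi]$ for $\psi \in \Sigma$ by induction. The Boolean and
$\A$ cases follow from the facts above. For $\S_G\psi$, the modal axioms prove
\[
  \A(\psi \rightarrow \S_G\psi), \qquad \E_G\S_G\psi, \qquad
  \E_G\delta_B \wedge \A(\psi \rightarrow \delta_B) \rightarrow
  \A(\S_G\psi \rightarrow \delta_B).
\]
Hence $[\S_G\psi]$ is the least member of $Q_G$ containing $[\psi]$, as needed.

For an inequality $\iota$, (Glob) and S5 give $\A\iota \vee \A\neg\iota$. So
$[\iota]$ is $X$ if $\iota \in \Gamma$, and is empty otherwise. It suffices to
show that each term of $\iota$ has its assigned value in the hierarchy model.
For $\pr(\phi)$ this follows from $\|\phi\| = [\phi]$. For $\risk_G(\phi)$, a
strategy is a partition of $X$ into possibly empty sets
$B_1, \dots, B_k \in Q_G$. For each of the finitely many strategies we have
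$\Str_G(\delta_{B_1}, \dots, \delta_{B_k}) \in \Gamma$, so by (Opt) the assigned
value is at most its expected cost. Since $\Best_G(\phi, \bar q) \in \Gamma$,
the sets $[q_1], \dots, [q_k]$ form a strategy for which equality holds. The
assigned value is therefore the least expected cost.

It follows that $\chi$ holds at $\Gamma \cap \Sigma \in X$. Since
$|X| \leq 2^{|\Sigma|}$, \cref{lemma:sharing} gives a model of computably
bounded size. \qed
\end{proof}

Together with \cref{prop:forest}, this proves the first part of
\cref{thm:main}. The obedience constraints of information
design~\cite{bergemann} also give a direct algorithm.

\begin{proposition}
If the $l_a$, the $m_a$ and all coefficients are rational, satisfiability is
decidable in exponential time.
\end{proposition}

\begin{proof}
Given $\chi$, try each assignment of truth values to its inequalities and
$\A$-subformulas. A \emph{profile} extends this assignment to all subformulas,
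respecting the connectives, $\psi \rightarrow \S_G\psi$ and
$\A\psi \rightarrow \psi$. It also names a report for each term $\risk_G(\psi)$
of $\chi$. Its \emph{$G$-view} lists its entries for all $\S_{G'}\psi$ and
$\risk_{G'}(\psi)$ with $G' \subseteq G$. We seek a distribution on profiles,
with $\chi$ true somewhere in its support, such that:
\begin{enumerate}
\item[(i)] given each $G$-view, the report named for $\risk_G(\psi)$ has least
  expected cost;
\item[(ii)] the inequalities have their assigned truth values, with
  $\risk_G(\psi)$ read as the expected cost of the named report;
\item[(iii)] within the support, each true $\S_G\psi$ has a witness with the same
  $G$-view, and each false $\A\psi$ has a counterexample.
\end{enumerate}
A model of $\chi$ gives such a distribution once optimal strategies are chosen,
because $G$-views are constant on $G$-cells. Conversely, such a distribution,
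partitioned by $G$-views, is a hierarchy model in which subformulas have their
listed truth values. So \cref{lemma:sharing} applies.

Conditions (i) and (ii) form an exponential-size system of weak and strict
linear inequalities. Repeatedly delete the profiles which have probability zero
in all solutions supported on the remaining profiles, and those whose
requirements in (iii) are not met among the remaining profiles. Each round uses
linear programming. No profile in the support of a solution to (i)--(iii) is
ever deleted. If any profiles survive, an average of solutions has exactly the
survivors as its support. Accept iff $\chi$ is true in a survivor. \qed
\end{proof}

\section{Non-Axiomatisability}
\label{sec:negative}

From now on $\cG$ is not a forest. Fix incomparable groups $G_0, G_1$ contained
in a group $G_*$, and abbreviate these as $0$, $1$ and $*$. The index $i$ ranges
over $\{0,1\}$.

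We use the equality case of Jensen's inequality in the following form. If $Y$
is a discrete random variable in $[0,1]$, the mean of $H(Y)$ is at most $H$ of
the mean of $Y$, with equality iff $H$ is affine on the convex hull of the values
of $Y$. Applying this on each $i$-cell gives:
\begin{equation}
\label{eq:jensen}
\begin{minipage}{0.85\textwidth}
$\risk_i(\phi) = \risk_*(\phi)$ holds iff, on every $i$-cell, the values of
$\pi_*(\phi)$ lie in an interval (possibly a point) on which $H$ is affine.
\end{minipage}
\end{equation}

For strictly concave $H$ this says that $\pi_i(\phi) = \pi_*(\phi)$ everywhere.
We write $\T_i\phi$ for the latter condition, which does not depend on $H$. It
is a form of trust: the rest of the pool should \emph{defer} to $G_i$ on $\phi$,
since nothing it knows would change that group's opinion. The \emph{logic of
deference} has variables, Boolean connectives, and the operators $\A$, $\S_i$
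and $\T_i$. It has no numerical terms.

\begin{theorem}
\label{thm:deference}
Validity in the logic of deference is $\Pi^1_1$-complete, and validity over
finite models is $\Pi^0_1$-complete.
\end{theorem}

We prove \cref{thm:deference} and the second part of \cref{thm:main} by one
reduction, applied to two different counters. Storing counters in probabilities
is a familiar device (see e.g.~\cite{chodil}). The view of two partitions as a
bipartite graph is also used in~\cite{li}.

\subsection{Counters}

Let $D = \{(n,m) \in \N^2 \mid |n-m| = 1 \text{ or } n \equiv m \pmod 3\}$.

\begin{definition}
A \emph{counter} is a formula $\theta$, together with propositional formulas
$z_0, z_1, u_0, u_1$, such that:
\begin{enumerate}
\item[] \textbf{(C1)} Whenever $M \sat \theta$, there are functions
  $N_0, N_1 : X \to \N$, with $N_i$ constant on $i$-cells, such that $z_i$
  implies $N_i = 0$ and $u_i$ implies $N_{1-i} = N_i + 1$.
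\item[] \textbf{(C2)} For some such $M$, $N_0$ and $N_1$, these implications are
  equivalences, the $i$-cells are the level sets of $N_i$, and $(N_0,N_1)$ has
  range $D$.
\end{enumerate}
\end{definition}

To build a model for \textbf{(C2)}, we draw a random pair $(N_0,N_1)$ from $D$.
One source in $G_i \setminus G_{1-i}$ observes $N_i$, and all other sources
observe nothing. Then $G_i$ observes exactly $N_i$, and $G_*$ observes exactly
the pair.

\begin{lemma}
\label{lemma:reduction}
Let $\theta$ be a counter. Consider formulas built from variables and renamed
copies of $\theta$ using Boolean connectives, $\A$, $\S_0$ and $\S_1$. Their
satisfiability problem is $\Sigma^1_1$-hard, and one of them is satisfiable but
has no finite model.
\end{lemma}

\begin{proof}
Take a nondeterministic two-counter machine with an initial location
$q^{\mathrm{in}}$ and a marked location. A run is \emph{recurrent} if it starts
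at $(q^{\mathrm{in}},0,0)$ and visits the marked location infinitely often.
Deciding whether a recurrent run exists is $\Sigma^1_1$-hard~\cite{alur}.

We may assume that transitions have the form
$(q, Z, \epsilon_1, \epsilon_2, q')$. Such a transition requires the counters in
$Z \subseteq \{1,2\}$ to be zero, and adds $\epsilon_k \in \{+1,-1\}$ to counter
$k$, which must stay non-negative. To reach this form, double the counters and
replace each step by two. Use $(+1,+1)$ for an increment, $(-1,-1)$ for a
decrement, $(+1,-1)$ for no change, and $(-1,+1)$ for a non-zero test.

Take copies $\theta^1, \theta^2, \theta^3$ of the counter in disjoint variables,
and new variables $q_0, q_1$ for each location $q$. The third copy is a clock.
Put $w_i^k(+1) = u_i^k$ and $w_i^k(-1) = u_{1-i}^k$. For a transition
$e = (q, Z, \epsilon_1, \epsilon_2, q')$, let
\[
  \sigma_i(e) = q'_{1-i} \wedge \bigwedge_{k \in Z} z_i^k \wedge
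  w_i^1(\epsilon_1) \wedge w_i^2(\epsilon_2) \wedge w_i^3(-1),
\]
omitting the last conjunct if $q$ is marked. Define
\[
  \chi = \bigwedge_{k=1}^3 \A\theta^k \wedge
  \hat\A(q_0^{\mathrm{in}} \wedge z_0^1 \wedge z_0^2) \wedge
  \bigwedge_{q,i} \A\Big(q_i \rightarrow
  \S_i \bigvee_{e \text{ from } q} \sigma_i(e)\Big).
\]

Suppose $\chi$ holds in a model, and take functions $N_i^k$ from \textbf{(C1)}.
Start at a state $x_0$ given by the middle conjunct. If $q_i$ holds at $x_n$,
where $i = n \bmod 2$, choose a transition $e$ from $q$ and a state $x_{n+1}$ in
the same $i$-cell which satisfies $\sigma_i(e)$. Continue with the target
location of $e$. By \textbf{(C1)}, the triples $(q, N_i^1(x_n), N_i^2(x_n))$ form
an infinite run. The natural number $N_i^3(x_n)$ decreases at every step from an
unmarked location, so the run is recurrent.

Conversely, take a recurrent run and attach clock values to it. The clock
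decreases by one at each step from an unmarked location. Initially it is large
enough to last until the first marked visit. After each marked visit it jumps to
the least value with the same residue modulo $3$ that lasts until the next one.
In each of the three coordinates, consecutive values now form a pair in $D$.

Take the independent product of three models from \textbf{(C2)}, with product
partitions. Posteriors and soundness for events of one factor are unchanged, so
each $\theta^k$ holds. Let $q_i$ be true where $(q, N_i^1, N_i^2, N_i^3)$ occurs
on the run. At such a state, let $e$ be the transition taken after some such
occurrence. The same $i$-cell contains a state at which the $N_{1-i}^k$ are the
next values on the run, and $\sigma_i(e)$ holds there. Hence $\chi$ holds.

Finally, consider a machine which stays at the marked location and increments
both counters forever. Its formula is satisfiable, and in any model the values
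$N_i^1(x_n)$ are unbounded. \qed
\end{proof}

\subsection{Counting with Deference}

\begin{proof}[\cref{thm:deference}]
We define a counter using variables $z_i$, $\alpha_i$, $\beta_i$ and $d_i^j$,
for $j \in \mathbb{Z}_3$. Put
\[
  u_i = \bigvee_j (d_i^j \wedge d_{1-i}^{j+1}), \qquad
  o = \bigvee_j (d_0^j \wedge d_1^j).
\]
Let $\theta$ be the conjunction, over all $i$ and $j$, of
\begin{gather*}
  \E_i d_i^j, \quad \E_i z_i, \quad \T_i\alpha_i, \quad \T_i\beta_i, \quad
  \A\S_i o, \quad \A\S_i\alpha_i, \\
  \A(z_i \rightarrow \alpha_i), \qquad
  \A\big(o \rightarrow (\alpha_i \leftrightarrow \beta_i)\big), \\
  \A\big(u_i \rightarrow \neg(\alpha_{1-i} \wedge \beta_{1-i}) \wedge
  (\alpha_i \leftrightarrow (\alpha_{1-i} \vee \beta_{1-i}))\big).
\end{gather*}
Suppose $M \sat \theta$. Then $\|o\|$ and $\|u_i\|$ are unions of $*$-cells.
Every $i$-cell contains a $*$-cell inside $\|o\|$, on which $\alpha_i$ and
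$\beta_i$ coincide. By deference, the four functions $\pi_i(\alpha_i)$,
$\pi_*(\alpha_i)$, $\pi_i(\beta_i)$ and $\pi_*(\beta_i)$ are therefore equal
everywhere. Call this function $y_i$. It is positive by $\A\S_i\alpha_i$, it
equals $1$ on $\|z_i\|$, and $y_i = 2y_{1-i}$ on $\|u_i\|$. So
$N_i = \lfloor -\log_2 y_i \rfloor$ satisfies \textbf{(C1)}.

For \textbf{(C2)}, take any distribution with support $D$. Let $z_i$ hold iff
$N_i = 0$, and $d_i^j$ iff $N_i \equiv j \pmod 3$. Then exactly one of
$o, u_0, u_1$ holds, and $u_i$ holds iff $N_{1-i} = N_i + 1$. Given a pair
satisfying $o$, let $\alpha_i = \beta_i$ be an event of probability $2^{-N_i}$,
for each $i$. Given a pair satisfying $u_i$, let $\alpha_{1-i}$ and
$\beta_{1-i}$ be disjoint events, each of probability $2^{-N_{1-i}}$, and let
$\alpha_i = \beta_i$ be their union. This satisfies $\theta$, so validity is
$\Pi^1_1$-hard by \cref{lemma:reduction}.

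For the upper bound, a model together with truth sets for finitely many formulas
is coded by a real. Correctness of the code is an arithmetical condition, so
satisfiability is $\Sigma^1_1$.

For finite models, note that the same construction satisfies $\theta$ on
$D \cap [0,n]^2$ for every $n$. Take a deterministic machine, mark its halting
location, and add a loop there which leaves the counters unchanged. If the
machine does not halt, the formula $\chi$ of \cref{lemma:reduction} is
unsatisfiable. If it halts, the counters and the clock are bounded along the
run, so $\chi$ has a finite model. Thus finite satisfiability is
$\Sigma^0_1$-hard. It is in $\Sigma^0_1$, because satisfiability in a given
finite size is decidable by Tarski's theorem~\cite{tarski}. \qed
\end{proof}

\subsection{Counting with an Arbitrary Uncertainty Function}

The preceding counter passes a posterior unchanged from one $*$-cell to another.
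For general $H$, \cref{eq:jensen} lets it drift within any interval on which $H$
is affine, and such intervals may be dense. We deal with this by forcing the
drift to be as large as possible at every step. A single equation between
probabilities turns out to be enough.

Let $K$ be the set of $t \in [0,1]$ which are not interior to an interval on
which $H$ is affine. It is closed, it contains $0$ and $1$, and it is finite iff
$H$ is piecewise linear. For $t \in K$, put
\[
  \Const_G(\phi, t) := \pr(\phi) = t \wedge \risk_G(\phi) = H(t).
\]
This holds iff $\pi_G(\phi)$ is constantly $t$. Indeed, the mean of a
non-constant random variable is interior to the convex hull of its values, so
Jensen's inequality is strict if that mean lies in $K$.

Constant posteriors let us express any linear constraint on posteriors. A
\emph{splitting} of a model is obtained by drawing random truth values for
finitely many new variables, with a distribution that may depend on the state.
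No source observes them. A splitting preserves the truth of formulas in the old
variables.

\begin{lemma}
\label{lemma:zero}
Let $t_0 \in K \cap (0,1)$, and let $f$ be a rational-valued function of the
truth values of finitely many variables. There is a formula $\Zero_G(f)$, with
fresh auxiliary variables and with coefficients in
$\mathbb{Q} \cup \{t_0, H(t_0)\}$, such that:
\begin{enumerate}
\item if $M \sat \Zero_G(f)$, then $\pi_G(f) = 0$ everywhere;
\item if $\pi_G(f) = 0$ everywhere in $M$, then some splitting of $M$ satisfies
  $\Zero_G(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale $f$ to have integer values, and let $F = 1 + \max|f|$. Choose $m$ with
$F \leq mt_0 \leq m - F$. Take fresh variables $\gamma_j, \gamma'_j$ for
$1 \leq j \leq m$, and let $\Zero_G(f)$ be
\[
  \A\Big(\sum_j \gamma_j - \sum_j \gamma'_j = f\Big) \wedge
  \bigwedge_j \big(\Const_G(\gamma_j, t_0) \wedge \Const_G(\gamma'_j, t_0)\big).
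\]
The equation under $\A$ is a condition on finitely many truth values, and stands
for a propositional formula. Applying $\pi_G$ to it gives the first claim.

For the second, draw $\kappa \in \{\lfloor mt_0 \rfloor, \lfloor mt_0 \rfloor +
1\}$ with mean $mt_0$, independently of the state. Both $\kappa$ and
$\kappa + f$ lie in $[0,m]$. Make a uniformly random set of $\kappa + f$ of the
$\gamma_j$ true, and a uniformly random set of $\kappa$ of the $\gamma'_j$. Then
$\pi_G(\gamma_j) = t_0 + \pi_G(f)/m = t_0$ and $\pi_G(\gamma'_j) = t_0$. \qed
\end{proof}

\begin{lemma}
\label{lemma:general}
If $H$ is not piecewise linear, there is a counter whose coefficients are
rational, apart from at most five reals arithmetical in $H$.
\end{lemma}

\begin{proof}
The set $K$ is infinite, so it has an accumulation point $c \in K$. We may assume
that $K$ accumulates at $c$ from above. Otherwise replace $H$ by
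$t \mapsto H(1-t)$, whose risk terms are available as $\risk_G(\neg\phi)$. Fix
$t_0 \in K \cap (0,1)$ and a rational $b \in (c,1]$. Define
\[
  h(y) = \frac{c+y}{2}, \qquad \ell(y) = \sup\big(K \cap [0,y)\big),
\]
with $\ell(0) = 0$. Both functions are non-decreasing. The function $H$ is affine
on $[\ell(y), y]$, and
\begin{equation}
\label{eq:drift}
  \text{if $H$ is affine between $y$ and $y'$, then } y' \geq \ell(y).
\end{equation}
For $y > c$ we have $c < \ell(y) \leq y$, by the choice of $c$. Hence the
sequence
\[
  b_0 = b, \qquad b_{n+1} = \ell(h(b_n))
\]
stays above $c$ and is strictly decreasing. Put
$\rho = \sum_{n \geq 0} 2^{-n-1}b_n$.

Take variables $z_i$, $u_i$, $\alpha_i$ and $\gamma$. Let $\theta$ be the
conjunction of the following formulas for $i = 0,1$, where each occurrence of
$\Zero$ has its own auxiliary variables:
\begin{enumerate}
\item[(a)] $\E_i z_i \wedge \E_* u_i \wedge \A\S_i u_i \wedge
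  \A\neg(u_i \wedge z_{1-i})$;
\item[(b)] $\Zero_i\big((1 - z_i)(u_{1-i} - 2u_i)\big)$;
\item[(c)] $\Zero_*\big(u_i z_i(\alpha_i - b)\big)$;
\item[(d)] $\Const_*(\gamma, c) \wedge
  \Zero_*\big(u_i(2\alpha_{1-i} - \alpha_i - \gamma)\big)$;
\item[(e)] $\risk_i(\alpha_i) = \risk_*(\alpha_i)$;
\item[(f)] $\rho\,\pr(u_0) + \rho\,\pr(u_1) =
  \pr(u_0 \wedge \alpha_0) + \pr(u_1 \wedge \alpha_1)$.
\end{enumerate}
Up to the signs introduced by writing equations as inequalities, the only
coefficients which may be irrational are $t_0$, $H(t_0)$, $c$, $H(c)$ and
$\rho$.

\medskip\noindent\emph{Proof of} \textbf{(C1)}. Suppose $M \sat \theta$. We form
a weighted directed graph. Its vertices are the pairs $(i,C)$ with $C$ an
$i$-cell, and $(i,C)$ is \emph{initial} if $C \subseteq \|z_i\|$. For each $i$
and each $*$-cell $B \subseteq \|u_i\|$, there is an arc from the $i$-cell
containing $B$ to the $(1-i)$-cell containing $B$. The \emph{value} of this arc
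is $\pi_*(\alpha_i)$ on $B$. Its \emph{weight} is proportional to $\mu(B)$, scaled
so that the weights form a probability distribution $w$ on the arcs.

By (a), every vertex has an outgoing arc, and initial vertices have no incoming
arcs. By (b), at any other vertex the incoming weight is twice the outgoing
weight. The total incoming weight is $1$. So the arcs leaving non-initial
vertices have total weight $1/2$, and so do those leaving initial vertices.

Consider a random walk on arcs. It starts at an arc leaving an initial vertex,
and moves from each arc to one leaving its head. All choices are made in
proportion to weight. Let $R$ be the transition matrix, and let
$\nu_n = \nu_0R^n$ be the distribution after $n$ steps. If an arc $a$ leaves an
initial vertex, then $\nu_0(a) = 2w(a)$ and $(wR)(a) = 0$. Otherwise
$\nu_0(a) = 0$ and $(wR)(a) = 2w(a)$. Thus $w = \frac12\nu_0 + \frac12 wR$, and
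iterating gives
\begin{equation}
\label{eq:walk}
  w = \sum_{n \geq 0} 2^{-n-1}\nu_n.
\end{equation}

By (c), arcs leaving initial vertices have value $b_0$. Suppose an arc of value
$y$ enters $(i,C)$ and an arc of value $y'$ leaves it. By (d), $\pi_*(\alpha_i)$
equals $h(y)$ on the $*$-cell of the first arc. It equals $y'$ on that of the
second. Both cells lie in $C$, so (e), \cref{eq:jensen} and \cref{eq:drift} give
$y' \geq \ell(h(y))$. By induction and monotonicity, every arc in the support of
$\nu_n$ has value at least $b_n$.

By \cref{eq:walk}, the $w$-mean of the values is therefore at least $\rho$. But
(f) says that it equals $\rho$. Hence every arc in the support of $\nu_n$ has
value exactly $b_n$. Since the $b_n$ are distinct, and by \cref{eq:walk} again,
each arc lies in the support of exactly one $\nu_n$. Call this $n$ its
\emph{level}.

If one arc leaving a vertex is in the support of $\nu_n$, then all of them are.
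So for $x \in C$ we may define $N_i(x)$ as the level of the arcs leaving
$(i,C)$. Arcs leaving initial vertices have level $0$, and arcs leaving the head
of an arc of level $n$ have level $n+1$. This is \textbf{(C1)}.

\medskip\noindent\emph{Proof of} \textbf{(C2)}. Give each of $(n,n+1)$ and
$(n+1,n)$ probability $2^{-n-3}$. Spread the remaining probability $1/2$ over the
other pairs in $D$, with all weights positive. Let $z_i$ hold iff $N_i = 0$, and
$u_i$ iff $N_{1-i} = N_i + 1$. Given the pair, let $\gamma$ have probability $c$.
Let $\alpha_i$ have probability $h(b_{N_i - 1})$ if $u_{1-i}$ holds, and
$b_{N_i}$ otherwise.

Then (a) and $\Const_*(\gamma,c)$ hold, and the conditional means in (b)--(d)
vanish. On the $i$-cell $N_i = n$, the values of $\pi_*(\alpha_i)$ are $b_n$ and,
if $n > 0$, also $h(b_{n-1})$. The function $H$ is affine between these, so (e)
holds. Both sides of (f) equal $\rho/2$. Successive splittings from
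\cref{lemma:zero} now give a model of $\theta$.

\medskip\noindent\emph{The constants.} By concavity, $H$ is affine on $[q,q']$ iff
$2H(\frac{q+q'}{2}) = H(q) + H(q')$. For rational endpoints this is arithmetical
in $H$. Take for $c$ the least accumulation point of $K$, chosen before any
reflection of $H$. Take for $t_0$ the least point of $K$ in some closed rational
interval inside $(0,1)$ which meets $K$. Then $c$, $t_0$, $H(c)$ and $H(t_0)$ are
arithmetical in $H$. For rational $q \geq 0$, we have $\ell(y) > q$ iff $H$ is not
affine on $[q,q']$ for some rational $q' \in (q,y)$. So the lower cuts of the
$b_n$ can be enumerated, uniformly in $n$, from one oracle arithmetical in $H$.
Hence $\rho$ is arithmetical in $H$ too. \qed
\end{proof}

\Cref{lemma:reduction,lemma:general} give the second part of \cref{thm:main},
which completes its proof.

\begin{proof}[\cref{cor:semialgebraic}]
Satisfiability in a model of a given finite size is expressed by a sentence about
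the real field, and so is decidable~\cite{tarski}. With the first part of
\cref{thm:main}, this gives the decidable cases.

A semialgebraic function is piecewise analytic. If $H$ is not piecewise linear,
it is therefore strictly concave on some open interval. In the proof of
\cref{lemma:general}, take rationals $t_0 = c < b$ in this interval. Then
$b_n = c + 2^{-n}(b-c)$ and $\rho = c + \frac23(b-c)$, and $H(c)$ is algebraic.
So the counter has algebraic coefficients, and \cref{lemma:reduction} gives
hardness. The upper bound is proved as for \cref{thm:deference}. \qed
\end{proof}

\section{Conclusion}

We have classified the logics which grade expertise by Bayes risk. With a finite
menu of reports, an optimal strategy can be named by finitely many propositions.
This gives a complete axiomatisation for any pattern of pooling. For every other
uncertainty function, two sources and their pool can define a counter, and only
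forests retain the finite model property. A qualitative trust operator based on
deference is already enough to count.

Some questions remain. Our general lower bound may use irrational constants.
They are unnecessary when $H$ is strictly concave, by \cref{thm:deference}, but
we do not know whether they can always be removed. A natural test case is a
function whose corners form a very rapidly converging sequence. For the
logarithmic score over a forest, \cref{prop:forest} reduces satisfiability with
rational coefficients to the theory of the real exponential field, and we leave
its decidability open. Finally, our notion of deference requires two posteriors
to agree exactly. It would be useful to know which weaker notions of trust can
be axiomatised.

\begin{thebibliography}{99}

\bibitem{alur}
Alur, R., Henzinger, T.A.: A really temporal logic. Journal of the ACM
\textbf{41}(1), 181--204 (1994)

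\bibitem{babichenko}
Babichenko, Y., Talgam-Cohen, I., Xu, H., Zabarnyi, K.: Multi-channel Bayesian
persuasion. In: Proc. ITCS (2022). arXiv:2111.09789

\bibitem{bergemann}
Bergemann, D., Morris, S.: Bayes correlated equilibrium and the comparison of
information structures in games. Theoretical Economics \textbf{11}(2), 487--522
(2016)

\bibitem{brooks}
Brooks, B., Frankel, A., Kamenica, E.: Information hierarchies. Econometrica
\textbf{90}(5), 2187--2214 (2022)

\bibitem{chodil}
Chodil, M., Ku\v{c}era, A.: The satisfiability and validity problems for
probabilistic computational tree logic are highly undecidable. In: Proc. ICALP
(2025)

\bibitem{degroot}
DeGroot, M.H.: Uncertainty, information, and sequential experiments. Annals of
Mathematical Statistics \textbf{33}(2), 404--419 (1962)

\bibitem{faginhalpern}
Fagin, R., Halpern, J.Y.: Reasoning about knowledge and probability. Journal of
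the ACM \textbf{41}(2), 340--367 (1994)

\bibitem{fhm}
Fagin, R., Halpern, J.Y., Megiddo, N.: A logic for reasoning about
probabilities. Information and Computation \textbf{87}, 78--128 (1990)

\bibitem{gneiting}
Gneiting, T., Raftery, A.E.: Strictly proper scoring rules, prediction, and
estimation. Journal of the American Statistical Association \textbf{102},
359--378 (2007)

\bibitem{li}
Li, C.T.: The undecidability of conditional affine information inequalities and
conditional independence implication with a binary constraint.
arXiv:2104.05634 (2021)

\bibitem{rubin}
Rubin, H., Wesler, O.: A note on convexity in Euclidean $n$-space. Proceedings
of the AMS \textbf{9}, 522--523 (1958)

\bibitem{singleton}
Singleton, J.: A logic of expertise. ESSLLI Student Session (2021)

\bibitem{singletonbooth}
Singleton, J., Booth, R.: Expertise and information: an epistemic logic
perspective. Synthese \textbf{201} (2023)

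\bibitem{tarski}
Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of
California Press (1951)

\bibitem{bag1}
Undecidability of bag query containment and unconditional linear information
inequalities. Preprint, arXiv:2612.24918 (2026)

\bibitem{bag2}
Diophantus strikes back: undecidability of bag containment. Preprint,
arXiv:2612.33121 (2026)

\end{thebibliography}
\end{document}
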